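# STABLE LIQUID BRIDGES BETWEEN TWO BALLS NEVER REPEL

Claude

*Autonomous unpublished manuscript*

Assume that a smooth weightless drop rests against two non-overlapping balls, with contact angles in $(0,\pi)$. We prove that if the drop is stable, then it pulls the balls together unless its free surface is spherical, in which case it exerts no force along the line of centers. This holds for drops of any topology in $\mathbb R^{n+1}$, $n\ge2$. In $\mathbb R^3$ we also show that a stable bridge whose free surface is an annulus is spherical or rotationally symmetric, and we reduce the stability of such bridges to an inequality in one variable.

## 1. Introduction.

Suppose that $B_1$ and $B_2$ are disjoint open balls in $\mathbb R^{n+1}$, $n\ge 2$, of radii $R_1$ and $R_2$. Place their centers $o_1,o_2$ on the $z$ axis at heights $c_1<c_2$, and let $d=c_2-c_1\ge R_1+R_2$. A *drop* is a bounded region outside the balls whose boundary consists of a free surface $\Sigma$ and wetted regions $W_j\subset\partial B_j$. These meet along the contact lines $\Gamma_j=\partial W_j$.

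Let $N$ be the unit normal of $\Sigma$ pointing out of the liquid, $A=dN$ the second fundamental form, $H=\frac1n\operatorname{tr}A$, and $\mu$ the outward conormal of $\Sigma$. The drop is in equilibrium, with contact angles $\theta_j\in(0,\pi)$, if $H$ is constant and

$$x-o_j=R_j(\cos\theta_j\,N-\sin\theta_j\,\mu)\quad\text{on }\Gamma_j. \tag{1.1}$$

The second variation of energy is given by the form

$$Q(f,g)=\int_\Sigma\big(\langle\nabla f,\nabla g\rangle-|A|^2fg\big)-\int_{\partial\Sigma}qfg,\qquad q=\frac{\cos\theta_j\,A(\mu,\mu)-1/R_j}{\sin\theta_j}\ \text{ on }\Gamma_j$$

([10], [17]). The drop is *stable* if $Q(f,f)\ge0$ whenever $\int_\Sigma f=0$. Every local minimum of energy under the volume constraint is stable.

There are really two constraints in this problem, since the distance $d$ is prescribed as well as the volume. The Lagrange multiplier for the volume is the pressure $nH$. The one for the distance is the *capillary force*

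$$F=\int_{\Gamma_2}\mu_z+nH\int_{W_2}\nu_z, \tag{1.2}$$

where $\nu=(x-o_2)/R_2$ and a subscript denotes a component. The drop pulls $B_2$ toward $B_1$ if $F>0$, and pushes it away if $F<0$. Equilibria of both kinds exist.

Maddocks ([7]) and Vogel ([15]) gave spectral criteria for constrained minima, and the example to which [15] points is a bridge between spheres. Such criteria test a given equilibrium. The question in this paper is which equilibria can pass the test.

Vogel ([16]) proved that, among convex rotationally symmetric bridges, the unduloids are local minima and the nodoids are unstable. Further rotationally symmetric bridges are studied in [11] and [12]. Symmetry cannot be taken for granted, however, since a piece of a round sphere can join two balls away from the axis ([5]). Without a symmetry assumption, Wang and Xia ([17]) showed that a stable drop on a single ball is spherical. Ainouz and Souam ([1]) showed that stable capillary surfaces of genus zero between parallel planes are rotationally symmetric. Park ([8]) proved symmetry for embedded annuli with non-vanishing Gauss curvature which are tangent to two equal spheres.

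Our main result, Theorem 3.1, is that stability determines the sign of the second multiplier: *a stable drop has $F\ge0$, with equality only if it is spherical.* No assumption is made on symmetry, convexity or topology, and the radii and contact angles may differ. This contrasts with parallel plates, between which a bulging bridge can be stable while pushing the plates apart (see [14]). The theorem contains the instability result of [16], and also the theorem of [17] for embedded drops outside a Euclidean ball. It follows from an exact formula for $Q$ on a family of complex valued functions. These are assembled from the kinds of functions used in [17], but the formula rests on a different, pointwise identity.

By a *ring bridge* we mean an equilibrium drop in $\mathbb R^3$ for which $\Sigma$ is an annulus with one boundary curve on each ball. Theorem 4.1 states that a stable ring bridge is spherical or rotationally symmetric. Theorem 5.1 then gives necessary and sufficient conditions for a ring bridge to be stable. Theorem 6.1 shows that the conclusion of Theorem 4.1 fails without stability. We do not decide whether stable bridges of higher topological type exist.

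In what follows all drops are in equilibrium. The surface $\Sigma$ is compact, embedded and smooth up to its boundary, and $\Gamma_1\cap\Gamma_2=\emptyset$. A drop is *spherical* if each component of $\Sigma$ lies in a round sphere. Rotational symmetry refers to the line of centers. We write $\mathring A$ for the trace-free part of $A$, and $L=\Delta+|A|^2$, so that

$$Q(f,g)=-\int_\Sigma gLf+\int_{\partial\Sigma}g(\partial_\mu f-qf). \tag{1.3}$$

The equation $\partial_\mu f=qf$ will be called the *boundary condition*.

## 2. The force and the second variation.

For vectors $a,b$ orthogonal to the $z$ axis, write $x_a=\langle x,a\rangle$ and $N_a=\langle N,a\rangle$, and define

$$\begin{aligned}
Y_a&=N_a-Hx_a,\qquad\qquad w_{ab}=x_aN_b-x_bN_a,\\
u_j&=x_aN_z-(z-c_j)N_a,\\
v_j&=x_a\big(\langle x-o_j,N\rangle-R_j\cos\theta_j\big)-\tfrac12\big(|x-o_j|^2-R_j^2\big)N_a .
\end{aligned}$$

The function $w_{ab}$ is the normal velocity of a rotation fixing the axis, and $u_j$ is that of a rotation fixing $o_j$. Note that

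$$u_2-u_1=d\,N_a. \tag{2.1}$$

**Lemma 2.1.** *On $\Sigma$, the operator $L$ annihilates $u_j$, $w_{ab}$ and the components of $N$, and*

$$Lx_a=|A|^2x_a-nHN_a=|\mathring A|^2x_a-nHY_a,\qquad Lv_j=-nY_a-R_j\cos\theta_j\,Lx_a .$$

*On $\Gamma_j$, the conormal $\mu$ is a principal direction, $v_j=0$, and the functions $u_j$, $w_{ab}$ and $x_a-R_j\cos\theta_jN_a$ satisfy the boundary condition.*

*Proof.* Normal components of Killing fields are annihilated by $L$, and $\Delta x=-nHN$. The formula for $Lv_j$ follows from

$$L\big(x_a\langle x,N\rangle-\tfrac12|x|^2N_a\big)=nHx_a-nN_a$$

([17, Proposition 3.4]), applied with the origin at $o_j$. Moving the origin along the axis does not change $x_a$.

By (1.1), $v_j=0$ on $\Gamma_j$. Differentiating (1.1) in a direction $\tau$ tangent to $\Gamma_j$ and taking the $N$ component gives $A(\tau,\mu)=0$. Hence $\partial_\mu N=k\mu$, where $k=A(\mu,\mu)$.

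Put $\xi=x-o_j-R_j\cos\theta_jN$. On $\Gamma_j$ we have $\xi=-R_j\sin\theta_j\,\mu$, so

$$\partial_\mu\xi=(1-R_jk\cos\theta_j)\mu=q\xi,\qquad \partial_\mu(\xi\wedge N)=q\,\xi\wedge N.$$

The three functions in the last assertion are components of $\xi$ or of $\xi\wedge N=(x-o_j)\wedge N$. □

By (1.3), the lemma gives

$$Q(w_{ab},\,\cdot\,)=0,\qquad Q(u_2,v_1)=Q(u_1,v_2)=0. \tag{2.2}$$

For instance, $u_2$ satisfies the boundary condition on $\Gamma_2$, while $v_1$ vanishes on $\Gamma_1$.

**Lemma 2.2.** *If $|a|=1$, then $Q(u_1,u_2)=-d\,F$.*

*Proof.* By (1.3), Lemma 2.1 and (2.1),

$$Q(u_1,u_2)=\int_{\Gamma_2}(u_2\partial_\mu u_1-u_1\partial_\mu u_2)=-d\int_{\Gamma_2}(u_2\partial_\mu N_a-N_a\partial_\mu u_2). \tag{2.3}$$

Let $\sigma=\mu_aN_z-\mu_zN_a$. Since $\partial_\mu x=\mu$ and $\partial_\mu N=k\mu$, the last integrand equals $(kx_a-N_a)\sigma$.

Let $e_z$ be the unit vector along the axis, and let $a'$ and $e_z'$ be the parts of $a$ and $e_z$ tangent to $\Gamma_2$. Then

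$$\operatorname{div}_{\Gamma_2}a'=-(nH-k)N_a-\mu_a\operatorname{div}_{\Gamma_2}\mu,$$

and similarly for $e_z'$. The derivative of $\mu$ along $\Gamma_2$ is a symmetric map of the tangent space of $\Gamma_2$ to itself, so $\partial_{a'}\mu_z=\partial_{e_z'}\mu_a$. Therefore the field $Z=\mu_za'-\mu_ae_z'$ has divergence $(nH-k)\sigma$. Also

$$\partial_Zx_a=\mu_z(1-\mu_a^2-N_a^2)+\mu_a(\mu_a\mu_z+N_aN_z)=\mu_z+N_a\sigma .$$

Integrating $\operatorname{div}(x_aZ)$ over the closed manifold $\Gamma_2$, we obtain

$$\int_{\Gamma_2}(kx_a-N_a)\sigma=\int_{\Gamma_2}\mu_z+nH\int_{\Gamma_2}x_a\sigma .$$

Finally, $K=\nu_za-\nu_ae_z$ is a Killing field of $\partial B_2$, so $\operatorname{div}_{\partial B_2}(x_aK)=\nu_z$. The outward conormal of $W_2$ is $\sin\theta_2N+\cos\theta_2\mu$, and by (1.1) its inner product with $K$ is $\sigma$. Thus $\int_{\Gamma_2}x_a\sigma=\int_{W_2}\nu_z$, and the result follows from (1.2). □

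## 3. Attraction.

We combine the radius and contact angle of each ball into one complex number, and set

$$\rho_j=R_je^{i\theta_j},\qquad \beta=\frac{\rho_2-\rho_1}{d}.$$

Since $|\theta_1-\theta_2|<\pi$, we have $|\rho_2-\rho_1|<R_1+R_2\le d$. Hence $|\beta|<1$. Our test function is

$$h_a=x_a-\frac{\rho_1u_2-\rho_2u_1}{d}.$$

By (2.1) it may also be written as

$$h_a=x_a-\rho_jN_a+\beta u_j\qquad\text{for both }j=1\text{ and }j=2. \tag{3.1}$$

For real $a$, let $P_a$ and $S_a$ be the real and imaginary parts of $h_a$. Then $LP_a=Lx_a$ and $LS_a=0$. For a complex valued function $h$, we write

$$Q[h]=Q(\operatorname{Re}h,\operatorname{Re}h)+Q(\operatorname{Im}h,\operatorname{Im}h).$$

**Lemma 3.1.** *Suppose that $f_l,g_l$ are finitely many smooth real functions with $\sum f_lg_l=0$ on $\Sigma$. Then*

$$\sum Q(f_l,g_l)=-\frac12\int_\Sigma\sum(f_lLg_l+g_lLf_l).$$

*Proof.* Symmetrize (1.3) and sum over $l$. The boundary integrand is $(\frac12\partial_\mu-q)\sum f_lg_l=0$. □

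**Lemma 3.2.** *For every real vector $a$ orthogonal to the axis,*

$$Q[h_a]=(1-|\beta|^2)\,d\,F\,|a|^2-\int_\Sigma\big(|\mathring A|^2|x_a|^2+n|Y_a|^2\big). \tag{3.2}$$

*Proof.* We may assume that $|a|=1$. Let $b$ run over an orthonormal basis of $e_z^\perp$, and put $w^2=\sum_bw_{ab}^2$. The components of the vector $x_aN-N_a(x-o_j)$ are the $w_{ab}$ and $u_j$. Expanding its squared length and using $|N|=1$, we find

$$w^2+u_j^2+2N_av_j=x_a^2-2R_j\cos\theta_j\,x_aN_a+R_j^2N_a^2=|x_a-\rho_jN_a|^2 .$$

By (3.1) the right side is $|h_a-\beta u_j|^2$. Thus

$$|h_a|^2-2u_j\operatorname{Re}(\bar\beta h_a)=w^2+(1-|\beta|^2)u_j^2+2N_av_j,\qquad j=1,2 .$$

Multiply the first of these equations by $u_2$ and the second by $u_1$, subtract, and divide by $u_2-u_1=d\,N_a$. The result is

$$P_a^2+S_a^2-w^2+(1-|\beta|^2)u_1u_2-\frac2d(u_2v_1-u_1v_2)=0. \tag{3.3}$$

This is an algebraic identity in $(x,N)\in\mathbb R^{n+1}\times S^n$, so by continuity it also holds where $N_a=0$.

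Now apply Lemma 3.1 to (3.3). By (2.2) and Lemma 2.2,

$$Q[h_a]-(1-|\beta|^2)\,d\,F=-\int_\Sigma\Big(P_aLx_a-\frac1d(u_2Lv_1-u_1Lv_2)\Big).$$

Lemma 2.1, (2.1) and the definition of $h_a$ give

$$-\frac1d(u_2Lv_1-u_1Lv_2)=nN_aY_a+(x_a-P_a)Lx_a .$$

The integrand is therefore $nN_aY_a+x_aLx_a=nY_a^2+|\mathring A|^2x_a^2$. □

The volume constraint puts two real conditions on $h_a$, and when $n=2$ there are only two real parameters in $a$. We therefore extend $x_a$, $Y_a$ and $h_a$ complex linearly in $a$.

**Lemma 3.3.** *Equation (3.2) holds for all $a\in e_z^\perp\otimes\mathbb C$.*

*Proof.* For real $a$ and $b$ we have $h_{a+ib}=(P_a-S_b)+i(S_a+P_b)$, so

$$Q[h_{a+ib}]=Q[h_a]+Q[h_b]-2\big(Q(P_a,S_b)-Q(P_b,S_a)\big).$$

It suffices to show that the last term vanishes.

By (3.1), $h_a=\alpha x_a+\gamma N_a$, where

$$\alpha=1+\beta N_z,\qquad \gamma=-\rho_1-\beta(z-c_1).$$

It follows that

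$$P_aS_b-P_bS_a-Tw_{ab}=0,\qquad\text{where }T=\operatorname{Im}(\bar\alpha\gamma)=\operatorname{Im}\gamma-\operatorname{Im}(\bar\beta\rho_1)N_z. \tag{3.4}$$

Since $LN_z=0$ and $\Delta z=-nHN_z$, we have $LT=|A|^2\operatorname{Im}\gamma+nH\operatorname{Im}\alpha$. On the other hand, $Lx_a=|A|^2x_a-nHN_a$ gives

$$S_bLx_a-S_aLx_b=\big(|A|^2\operatorname{Im}\gamma+nH\operatorname{Im}\alpha\big)w_{ab}=w_{ab}LT .$$

Lemma 3.1, applied to (3.4), now yields $Q(P_a,S_b)-Q(P_b,S_a)=Q(T,w_{ab})$. This is zero by (2.2). □

**Theorem 3.1.** *Suppose that a drop on two non-overlapping balls in $\mathbb R^{n+1}$, $n\ge2$, with contact angles in $(0,\pi)$, is stable. Then*

$$F\ \ge\ \frac{d}{d^2-|R_1e^{i\theta_1}-R_2e^{i\theta_2}|^2}\ \min_{a\perp e_z,\ |a|=1}\int_\Sigma\Big(|\mathring A|^2x_a^2+n(N_a-Hx_a)^2\Big)\ \ge\ 0. \tag{3.5}$$

*Moreover, $F=0$ if and only if the drop is spherical.*

*Proof.* The map $a\mapsto\int_\Sigma h_a$ is a linear functional on a complex space of dimension $n\ge2$. It therefore vanishes at some unit vector $a$. Both the real and the imaginary part of $h_a$ then satisfy the volume constraint, so $Q[h_a]\ge0$.

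The integral in (3.2) is the sum of the corresponding integrals for $\operatorname{Re}a$ and $\operatorname{Im}a$, so it is at least the minimum in (3.5). Since $|\beta|<1$, Lemma 3.3 gives (3.5).

Suppose that $F=0$. Then $|\mathring A|\,x_a\equiv0$ for some real $a\ne0$. The open set where $\mathring A\neq0$ thus lies in a hyperplane, so it is empty. Each component of $\Sigma$ therefore lies in a sphere or a hyperplane. A compact domain in a hyperplane whose boundary lies on $\partial B_1\cup\partial B_2$ must enter one of the balls, so only spheres occur.

Conversely, suppose that the drop is spherical. Each component of $\Gamma_2$ bounds a cap in the sphere containing the adjacent component of $\Sigma$. The functions $u_1$ and $u_2$ extend to this cap as solutions of $Lu=0$. By Green's formula the first integral in (2.3) vanishes, so $F=0$. □

**Note.** If the drop does not meet $B_2$, then $F=0$, and we recover the theorem of [17] for embedded drops outside one ball. The force also vanishes if the balls are free to slide along the axis and are at rest a positive distance apart. A stable drop holding two such balls must be spherical.

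## 4. Rotational symmetry.

From now on $n=2$ and $\Sigma$ is the free surface of a ring bridge. Parametrize $\Sigma$ conformally by $(s,t)\in[0,s_1]\times\mathbb R/2\pi\mathbb Z$, with metric $e^{2\omega}(ds^2+dt^2)$. The coefficient of the Hopf differential is holomorphic. By Lemma 2.1 it is real on the boundary, so it is a real constant $\delta$. The coordinate directions $\partial_s$ and $\partial_t$ are thus principal, with curvatures $H+\delta e^{-2\omega}$ and $H-\delta e^{-2\omega}$ respectively.

It is well known that derivatives of $\omega$ are Jacobi fields ([9]). What we need is that $\omega_t$ also satisfies the boundary condition on both balls.

**Lemma 4.1.** *The function $J=\omega_t$ satisfies $Q(J,\,\cdot\,)=0$.*

*Proof.* The Gauss equation reads

$$\omega_{ss}+\omega_{tt}+H^2e^{2\omega}-\delta^2e^{-2\omega}=0 .$$

Since $|A|^2=2H^2+2\delta^2e^{-4\omega}$, differentiating in $t$ gives $LJ=0$.

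On $\Gamma_j$ we have $\mu=\pm e^{-\omega}\partial_s$. If $\tau$ is the unit tangent, then $\langle\partial_\tau\mu,\tau\rangle=\pm e^{-\omega}\omega_s$. Differentiate (1.1) along $\tau$ and take the $\tau$ component to get

$$\pm\sin\theta_j\,\omega_s=(H\cos\theta_j-1/R_j)e^{\omega}-\delta\cos\theta_j\,e^{-\omega}.$$

Differentiating this in $t$ and multiplying by $e^{-\omega}$, we obtain

$$\sin\theta_j\,\partial_\mu J=\big(\cos\theta_j(H+\delta e^{-2\omega})-1/R_j\big)J .$$

This is the boundary condition. □

The next proof combines two known ideas. One is to count the nodal domains of a Jacobi field, as in [10] and [1]. The other, which goes back to Shiffman ([13]), is to use a Jacobi field that measures the variation of curvature along a curve.

**Theorem 4.1.** *A stable ring bridge between two non-overlapping balls in $\mathbb R^3$ is spherical or rotationally symmetric.*

*Proof.* If $\delta=0$, then $\Sigma$ is umbilic, and hence spherical as in the proof of Theorem 3.1. Assume that $\delta\ne0$. We claim that $J\equiv0$.

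Suppose not. Then $J$ cannot vanish on an arc of $\Gamma_1$. If it did, its normal derivative would vanish there too, and unique continuation would give $J\equiv0$.

Let $\kappa_g$ be the geodesic curvature of $\Gamma_1$ in $\partial B_1$, suitably oriented. Since the contact angle is constant,

$$H-\delta e^{-2\omega}=A(\tau,\tau)=\frac{\cos\theta_1}{R_1}+\kappa_g\sin\theta_1 .$$

On $\Gamma_1$, therefore, $J$ is a non-vanishing multiple of $\partial_t\kappa_g$. In particular $\kappa_g$ is constant on no arc.

The four vertex theorem ([4]) states that the curvature of a smooth simple closed plane curve has at least four local extrema. Stereographic projection preserves these extrema, so the same is true of $\kappa_g$. Hence there are four points on $\Gamma_1$, in cyclic order, at which $J$ has the signs $+,-,+,-$.

Regard $\Sigma$ as a subset of a closed disk bounded by $\Gamma_1$. A path joining the two positive points must meet any path joining the two negative points. Consequently $\{J\neq0\}$ has at least three components $D_1,D_2,D_3$.

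Let $J_l$ equal $J$ on $D_l$ and zero elsewhere. These are Lipschitz functions, with $Q(J_1,J_2)=0$ and $Q(J_l,J_l)=Q(J,J_l)=0$. Choose a non-trivial combination $f$ of $J_1$ and $J_2$ with $\int_\Sigma f=0$. Then $Q(f,f)=0$, so by stability there is a constant $\lambda$ such that

$$Q(f,g)=\lambda\int_\Sigma g\qquad\text{for all }g\in H^1(\Sigma).$$

Taking $g$ supported in $D_3$ shows that $\lambda=0$. Thus $f$ is a solution of $Lf=0$ which vanishes on $D_3$. By unique continuation $f\equiv0$, a contradiction. This proves the claim.

Both fundamental forms of $\Sigma$ are now independent of $t$. By Bonnet's theorem, translation in $t$ is induced by a one-parameter group of rigid motions. This group is non-trivial and periodic, so it consists of the rotations about a line. Each $\Gamma_j$ is a circle with this line as its axis. The axis of a circle on $\partial B_j$ passes through $o_j$, so the line is the line of centers. □

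## 5. Stable ring bridges.

We first treat the spherical case, using the construction of [18].

**Lemma 5.1.** *Every spherical ring bridge is stable.*

*Proof.* The form $Q$ is unchanged if $N$ and $\theta_j$ are replaced by $-N$ and $\pi-\theta_j$. After scaling, we may therefore assume that $\Sigma$ is a unit sphere with center $o$ from which two disjoint caps have been removed, and that $N=x-o$. By (1.1),

$$o_j-o=(1-R_j\cos\theta_j)N+R_j\sin\theta_j\,\mu\quad\text{on }\Gamma_j.$$

Thus $q=-\cot\chi_j$ on $\Gamma_j$, where $\chi_j$ is the angular radius of the $j$th cap.

Let $C$ be the convex body cut from the unit ball about $o$ by the planes $\Pi_j$ containing the circles $\Gamma_j$. Viewed as a drop resting on these planes, $C$ has contact angles $\pi-\chi_j$, and its boundary coefficient is again $-\cot\chi_j$. Its second variation is therefore $Q$. It is enough to show that $C$ minimizes, for its volume, the energy

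$$\text{free area}+\sum_j\cos\chi_j\cdot(\text{wetted area on }\Pi_j).$$

The support function $p$ of $C$ about $o$ is at most 1. It equals 1 at the normals of $\Sigma$, and equals $\cos\chi_j$ at the outward normal of $\Pi_j$. So the energy of a competing drop $E$ is at least $\int_{\partial E}p(\text{normal})$, with equality for $C$. Wulff's theorem (see [6]) says that $C$ minimizes this integral among sets of the same volume. □

Now suppose that $\Sigma$ is rotationally symmetric. Let $(r(s),z(s))$, $0\le s\le\ell$, be its profile, parametrized by arc length from $\Gamma_1$ to $\Gamma_2$. Let $\phi$ be the angle about the axis. Then $N=z'e_r-r'e_z$, and (1.2) becomes

$$F=2\pi(rz'-Hr^2).$$

The right side is constant along the profile, since $(rz')'=2Hrr'$. For integers $m\ge0$ define

$$Q_m(f,g)=\int_0^\ell\Big(f'g'+\Big(\frac{m^2}{r^2}-|A|^2\Big)fg\Big)r\,ds-(qrfg)(0)-(qrfg)(\ell).$$

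Expanding in Fourier series in $\phi$ shows that the bridge is stable if and only if $Q_m\geq0$ for all $m\ge1$, and $Q_0(f,f)\ge0$ whenever $\int_0^\ell fr\,ds=0$.

**Lemma 5.2.** *If $Q_1\ge0$, then $z'>0$ on $[0,\ell]$. Moreover, for every $m\geq0$ and $g\in H^1(0,\ell)$,*

$$Q_m(z'g,z'g)=\int_0^\ell z'^2\Big(g'^2+\frac{m^2-1}{r^2}g^2\Big)r\,ds+\frac F\pi\left(\frac{(z'g^2)(0)}{R_1\sin\theta_1}+\frac{(z'g^2)(\ell)}{R_2\sin\theta_2}\right). \tag{5.1}$$

*Proof.* Put $y_j=rr'+(z-c_j)z'$. For the unit vector $a$ in the direction $\phi=0$ we have $u_j=-y_j\cos\phi$. Also $y_1-y_2=d\,z'$, and by (1.1),

$$y_1(0)=R_1\sin\theta_1,\qquad y_2(\ell)=-R_2\sin\theta_2 .$$

By Lemma 2.1, $Q_1(y_1,f)$ is a constant multiple of $f(\ell)$, and $Q_1(y_2,f)$ is a constant multiple of $f(0)$. Lemma 2.2 says that $Q_1(y_1,y_2)=-d\,F/\pi$, which determines both constants. Subtracting, we obtain

$$Q_1(z',f)=\frac F\pi\left(\frac{f(0)}{R_1\sin\theta_1}+\frac{f(\ell)}{R_2\sin\theta_2}\right).$$

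Since $Q_1(z'g,z'g)=\int_0^\ell z'^2g'^2r\,ds+Q_1(z',z'g^2)$, equation (5.1) follows.

Suppose that $Q_1\ge0$ and that $y_1(s_0)=0$ for some $s_0\in(0,\ell]$. Let $f$ equal $y_1$ on $[0,s_0]$ and zero elsewhere. Then $Q_1(f,f)=Q_1(y_1,f)=0$, so $f$ is in the kernel of $Q_1$. It therefore solves the associated differential equation and boundary conditions. Since $f(\ell)=0$, we get $f'(\ell)=0$ and $f\equiv0$, contrary to $f(0)>0$. Hence $y_1>0$ on $[0,\ell]$. In the same way $y_2<0$, and so $z'>0$. □

**Theorem 5.1.** *A ring bridge between two non-overlapping balls in $\mathbb R^3$ is stable if and only if one of the following holds.*

(a) *It is spherical.*

(b) *It is rotationally symmetric, with $z'>0$ on $[0,\ell]$ and $F>0$, and*

$$\int_0^\ell z'^2\Big(g'^2-\frac{g^2}{r^2}\Big)r\,ds+\frac F\pi\left(\frac{(z'g^2)(0)}{R_1\sin\theta_1}+\frac{(z'g^2)(\ell)}{R_2\sin\theta_2}\right)\ge0 \tag{5.2}$$

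*for all $g\in H^1(0,\ell)$ with $\int_0^\ell g\,rz'\,ds=0$.*

*In case* (b), *$Q_m$ is positive definite for every $m\ge1$.*

*Proof.* Suppose that the bridge is stable and not spherical. It is rotationally symmetric by Theorem 4.1, $F>0$ by Theorem 3.1, and $z'>0$ by Lemma 5.2. By (5.1), inequality (5.2) is the required condition on $Q_0$.

Conversely, case (a) is Lemma 5.1. In case (b), every function in $H^1(0,\ell)$ has the form $z'g$, and (5.1) shows that $Q_m$ is positive definite for $m\geq1$. Together with (5.2), this gives stability. □

**Note.** The surfaces in (b) are pieces of unduloids or cylinders if $H>0$, catenoids if $H=0$, and necks of nodoids if $H<0$. Condition (5.2) is a Sturm–Liouville problem with one constraint, of the kind treated in [7] and [15]. By the last sentence of the theorem, a stable ring bridge can have a non-symmetric null direction only if it is spherical.

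A bulging nodoid with $z'>0$ has $F<0$ and is unstable, in agreement with [16]. Stable convex nodoids between spheres are reported in [11]. They cannot occur under the hypotheses of this paper.

## 6. Asymmetric bridges.

We finish by showing that stability is needed in Theorem 4.1. Non-rotational free boundary annuli inside a single ball, also bifurcating from nodoids, were constructed by other means in [2].

**Theorem 6.1.** *For every integer $m\ge2$ there is a ring bridge between two disjoint balls which is invariant under rotation by $2\pi/m$, but is neither rotationally symmetric nor spherical.*

*Proof.* For small $\epsilon>0$, put $s_*=\pi\epsilon/4$, and solve

$$r'=\cos\psi,\qquad z'=\sin\psi,\qquad \psi'=\frac1\epsilon-\frac{\sin\psi}{r},\qquad (r,z,\psi)(0)=(1,0,\pi/2)$$

on $[-s_*,s_*]$. This profile generates a piece $\Sigma$ of a nodoid, symmetric in the plane $z=0$, with $2H=1/\epsilon$ and $F/\pi=2-1/\epsilon$. As $\epsilon\to0$,

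$$\psi=\frac\pi2+\frac s\epsilon+O(\epsilon),\qquad r=1+O(\epsilon),\qquad z(s_*)=\frac\epsilon{\sqrt2}+O(\epsilon^2),\qquad |A|^2=\frac{1+O(\epsilon)}{\epsilon^2}.$$

For $c\ge1/\epsilon$, take the balls centered at $-ce_z$ and $ce_z$ whose boundaries contain the lower and upper boundary circles of $\Sigma$, respectively. They are disjoint, because $r(s_*)^2+z(s_*)^2<2cz(s_*)$. Also $y_1=rr'+(z+c)z'>0$, and likewise $y_2<0$, so $\Sigma$ lies outside them. Thus the same surface is a ring bridge for every such $c$, with equal contact angles $\theta(c)\in(0,\pi)$.

By (5.1),

$$Q_k(z'g,z'g)=\int_{-s_*}^{s_*} z'^2\Big(g'^2+\frac{k^2-1}{r^2}g^2\Big)r\,ds-\eta(c)\big(g(-s_*)^2+g(s_*)^2\big),$$

where $\eta(c)=(1/\epsilon-2)z'(s_*)/y_1(-s_*)$. We have $\eta'<0$, $\eta(1/\epsilon)=1+O(\epsilon)$, and $\eta(c)\to0$ as $c\to\infty$.

Taking $g=1$ shows that $Q_m$ has a negative direction at $c=1/\epsilon$ if $\epsilon$ is small. For large $c$ it is positive definite. Its least eigenvalue therefore vanishes at some $c_*>1/\epsilon$. The corresponding eigenfunction $f_*$ is simple, positive and even.

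At $c_*$ the forms $Q_k$ with $k>m$ are positive definite, and $Q_0(f_*,f_*)<0$. However, $Q_0$ is positive definite on functions vanishing at $\pm s_*$, since $(\pi/2s_*)^2=4/\epsilon^2$. Among even functions this subspace has codimension one, so $Q_0$ has no even null function.

Let $G$ be the group generated by the rotation through $2\pi/m$ and the reflections $\phi\mapsto-\phi$ and $z\mapsto-z$. We have shown that at $c_*$ the kernel of $Q$ among $G$-invariant functions is spanned by $f_*\cos m\phi$.

For $c$ near $c_*$, choose a compactly supported vector field $V_c$, depending smoothly on $c$, which is tangent to both spheres and satisfies $\langle V_c,N\rangle=1$ on $\Sigma$. By averaging, we may take it invariant under $G$ and under all rotations about the axis. For small $G$-invariant $f\in C^{2,1/2}(\Sigma)$, obtain $\Sigma_f$ by moving each $x\in\Sigma$ along the flow of $V_c$ for time $f(x)$. Let $H_f$ and $\theta_f$ be the mean curvature and contact angle of $\Sigma_f$, and put

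$$\Psi(f,c)=(H_f-H,\ \theta_f-\theta(c)).$$

This is a smooth map into the $G$-invariant part of $C^{0,1/2}(\Sigma)\times C^{1,1/2}(\partial\Sigma)$, and $\Psi(0,c)=0$. Up to non-zero constant factors in the two components,

$$D_f\Psi(0,c)f=(Lf,\ \partial_\mu f-q(c)f).$$

This operator is Fredholm of index zero. At $c_*$ its kernel is spanned by $f_*\cos m\phi$.

The forms $Q_k$ depend on $c$ only through the constant $q(c)$, so $\eta'\ne0$ implies $q'(c_*)\neq0$. By Green's formula, $(0,\,q'(c_*)f_*\cos m\phi)$ is not in the range of $D_f\Psi(0,c_*)$.

These are the hypotheses of the theorem on bifurcation from a simple eigenvalue ([3, Theorem 1.7]). It provides a curve of zeros of $\Psi$ through $(0,c_*)$ with

$$f=t\,f_*\cos m\phi+o(t).$$

For small $t\ne0$ the surface $\Sigma_f$ is embedded, lies outside the balls, and is smooth by elliptic regularity. It is not rotationally symmetric, since $f$ depends on $\phi$. It is not spherical, since it is $C^2$ close to a nodoid. □
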